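\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\pemp}{\hat P_N}
\newcommand{\Etrue}{\mathbb E_{P_0}}
\newcommand{\Ehat}{\mathbb E_{\hat P_N}}
\newcommand{\CVaR}{\operatorname{CVaR}^{P_0}_{1-\alpha}}
\newcommand{\hnorm}[1]{\|#1\|_{\mathcal H}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\xh}{\hat x}

\title{The Finite-Sample Guarantee for Maximum Mean Discrepancy\\
Chance-Constrained Optimization:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the guarantee of Nemmour, Kremer, Sch\"olkopf and Zhu for distributionally robust chance-constrained programs with maximum mean discrepancy ambiguity sets (MMD-DRCCP). It asserts that a solution computed from $N$ samples violates the population conditional Value-at-Risk (CVaR) constraint by at most $M\sqrt{2\log(1/\delta)/N}$, in any dimension. As stated, the guarantee is false: it can fail with probability one for a bilinear constraint. The original argument treats the optimizer as independent of the sample. We prove the corresponding pointwise statement in three lines, with half the constant and without kernel theory. We then prove the stated bound for the actual optimizer when all decisions rank the scenarios in the same order, and give a dimension-dependent bound for Lipschitz constraints. Averaging the sampled constraints is what removes the kernel from these proofs.
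\end{abstract}

\section{Introduction}
A chance-constrained program asks for a decision that satisfies an uncertain constraint with prescribed probability. When the distribution is known only through samples, one can impose the constraint on every distribution near the empirical one. Nemmour et al.~\cite{nemmour} measure nearness by the MMD. Using the duality theory of \cite{zhu}, they arrive at a finite program in which a kernel expansion majorizes the loss at the sample points. Their main result \cite[Proposition~3.1]{nemmour} is a dimension-independent bound on the population CVaR of its solution.

Their proof splits the loss into the majorant and a residual. The majorant is controlled by Cauchy--Schwarz and a concentration theorem for the MMD, and the residual by McDiarmid's inequality. The last step requires the residual to be fixed before the sample is drawn, but the optimizer chooses it afterwards. A closing remark in \cite[Section~3]{nemmour} mentions uniformity in the decision variables as a possible extension, which suggests a pointwise reading of the result.

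We do not prove the statement as printed, because it has counterexamples. We give a simpler proof of its pointwise reading and establish versions that do apply to the optimizer; see Table~\ref{tab:overview}.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Setting & Bound of \cite{nemmour} & Result\\
\midrule
Decision and CVaR threshold fixed & Holds with half the constant & Proposition~\ref{prop:pointwise}\\
Decision fixed, threshold optimized & Holds & Proposition~\ref{prop:main}\\
Optimizer, ordered decision set & Holds & Proposition~\ref{prop:main}\\
Optimizer, bounded set, Lipschitz in $x$ & Holds with a dimension term & Corollary~\ref{cor:cover}\\
Optimizer, assumptions of \cite{nemmour} only & \textbf{False} & Proposition~\ref{prop:false}\\
\bottomrule
\end{tabular}
\caption{Status of the finite-sample guarantee.}
\label{tab:overview}
\end{table}

\medskip\noindent\textbf{Contributions and results overview:}
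\begin{enumerate}
\item In Section~\ref{sec:setup}, we eliminate the majorant by averaging the sampled constraints.
\item In Section~\ref{sec:guarantee}, we deduce the pointwise guarantee from one application of Hoeffding's inequality. A second short argument, which imports only Doob's maximal inequality, covers optimizers over ordered decision sets. Neither needs a bounded kernel, a bounded majorant or a minimum radius.
\item As a supplement, we show that the radius prescribed in \cite{nemmour} improves the rate on ordered sets to $\mathcal O(1/N)$.
\item In Section~\ref{sec:examples}, we refute the unrestricted statement and its chance-constraint corollary.
\end{enumerate}

\section{MMD-DRCCP}
\label{sec:setup}
This section recalls the program and the claim made about it. Numbered references to \cite{nemmour} follow its arXiv version.

\subsection{CVaR approximation}
Let $\xi_1,\dots,\xi_N$ be independent samples from a distribution $P_0$ on $\Xi\subseteq\mathbb R^m$, with empirical distribution $\pemp$. Let $\mathcal X\subseteq\mathbb R^n$, and let $f:\mathcal X\times\Xi\to\mathbb R$ be measurable in $\xi$. Throughout,
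\[
|f|\le M/2,\qquad \alpha,\delta\in(0,1),\qquad \eta:=\sqrt{\frac{2\log(1/\delta)}{N}}.
\]
With $[y]_+=\max(y,0)$, we adopt the definition in \cite[(10)]{nemmour},
\begin{equation}
\label{eq:cvar}
\CVaR[f(x,\xi)]:=\inf_{t\in\mathbb R}\big\{\Etrue[f(x,\xi)+t]_+-t\alpha\big\}.
\end{equation}
This quantity divided by $\alpha$ appears under the same name in \cite[(17)]{nemmour}. We call that the \emph{normalized} CVaR and treat it as well.

Given a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$ and a radius $\varepsilon\ge0$, the program \cite[(15)]{nemmour} minimizes $c^Tx$ over $x\in\mathcal X$, $t,g_0\in\mathbb R$ and $g\in\operatorname{span}\{k(\xi_i,\cdot)\}_{i=1}^N$ subject to
\begin{subequations}
\label{eq:program}
\begin{align}
g_0+\Ehat g+\varepsilon\hnorm g&\le t\alpha,\label{eq:budget}\\
[f(x,\xi_i)+t]_+&\le g_0+g(\xi_i),\qquad i=1,\dots,N.\label{eq:major}
\end{align}
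\end{subequations}
We call $(x,t)$, or $x$ alone, \emph{feasible} if the remaining variables can be chosen to satisfy \eqref{eq:program}.

\begin{claim}[{\cite[Proposition~3.1 and Corollary~3.0.1]{nemmour}}]
Assume that $|g_0+g|\le M/2$, that $\sup_\xi k(\xi,\xi)\le C$ for some $C>0$, and that
\begin{equation}
\label{eq:radius}
\varepsilon\ge\sqrt{C/N}+\sqrt C\,\eta .
\end{equation}
Then, with probability at least $1-\delta$, the solution $\xh$ satisfies
\begin{equation}
\label{eq:claim}
\CVaR[f(\xh,\xi)]\le M\eta
\qquad\text{and}\qquad
P_0[f(\xh,\xi)\le M\eta]\ge1-\alpha.
\end{equation}
\end{claim}

\subsection{Eliminating the kernel}
\begin{lemma}
\label{lem:average}
Every feasible $(x,t)$ satisfies $\Ehat[f(x,\xi)+t]_+\le t\alpha$. Consequently,
\begin{equation}
\label{eq:gap}
\CVaR[f(x,\xi)]\le\Delta(x,t):=\Etrue[f(x,\xi)+t]_+-\Ehat[f(x,\xi)+t]_+.
\end{equation}
\end{lemma}
\begin{proof}
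Average \eqref{eq:major} over $i$, apply \eqref{eq:budget} and drop $\varepsilon\hnorm g\ge0$. Then use this $t$ in \eqref{eq:cvar}.
\end{proof}

\section{Finite-sample guarantee for constraint satisfaction}
\label{sec:guarantee}
It remains to bound $\Delta$, which involves none of $g_0$, $g$, $k$ and $\varepsilon$. All four may therefore depend on the sample, as they do when the bandwidth and radius are estimated from data. We begin with the setting implicit in the original proof.

\begin{proposition}[Pointwise guarantee]
\label{prop:pointwise}
Fix $(x,t)$. With probability at least $1-\delta$, if $(x,t)$ is feasible then $\CVaR[f(x,\xi)]\le M\eta/2$.
\end{proposition}
\begin{proof}
The variables $[f(x,\xi_i)+t]_+$ are i.i.d.\ and lie in an interval of length $M$. Hoeffding's inequality \cite{hoeffding} gives $\Pr[\Delta(x,t)>Mu]\le e^{-2Nu^2}$ for all $u>0$. Take $u=\eta/2$ and apply \eqref{eq:gap}.
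\end{proof}

We now let the program choose $x$ and $t$. Call a deterministic set $X\subseteq\mathcal X$ \emph{ordered} if there is a measurable score $s:\Xi\to\mathbb R$ such that
\[
s(\xi)\le s(\xi')\quad\Longrightarrow\quad f(x,\xi)\le f(x,\xi')\ \text{ for all }x\in X.
\]
For every $f$, each singleton $\{x\}$ is ordered, with $s=f(x,\cdot)$. The whole of $\mathcal X$ is ordered if, for example, $f(x,\xi)=a(x)+b(x)s(\xi)$ with $b\ge0$, in any dimensions $n$ and $m$.

We need a one-sided Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, which we prove in full. The martingale and the use of Doob's inequality are from Reeve~\cite{reeve}. Since we do not need the sharp constant, one explicit parameter replaces his minimax argument.

\begin{lemma}
\label{lem:dkw}
Let $s:\Xi\to\mathbb R$ be measurable. With probability at least $1-\delta$,
\begin{equation}
\label{eq:dkw}
\pemp[s\in I]\le P_0[s\in I]+\eta\quad\text{for every interval $I$ that is unbounded below.}
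\end{equation}
\end{lemma}
\begin{proof}
We may assume $\eta<1$. Put $S_i=s(\xi_i)$, $F(v)=P_0[s\le v]$ and $\hat F(v)=\pemp[s\le v]$. By monotone limits it suffices to treat $I=(-\infty,v]$ with $v$ rational. We may also take $F(v)>0$, since otherwise $\hat F(v)=0$ almost surely. Define
\[
W_v:=\prod_{i=1}^N\Big(1+2\eta\,\frac{\ind\{S_i\le v\}}{F(v)}\Big)=\Big(1+\frac{2\eta}{F(v)}\Big)^{N\hat F(v)}.
\]
For $u<v$ we have $\Pr[S_i\le u\mid\max(S_i,v)]=\ind\{S_i\le v\}F(u)/F(v)$. By independence, $W_v$ is thus a nonnegative martingale as $v$ decreases, for the filtration $\sigma(\max(S_i,v):i\le N)$. Its mean is $(1+2\eta)^N$.

Convexity of $1/z$ gives $\log(1+2\eta/p)=\int_p^{p+2\eta}dz/z\ge2\eta/(p+\eta)$ for $p>0$. Hence $\hat F(v)>F(v)+\eta$ forces $W_v\ge e^{2N\eta}$. Apply Doob's inequality $\Pr[\max_vW_v\ge w]\le\mathbb EW_v/w$ to finite sets of $v$ that exhaust the rationals with $F(v)>0$. The failure probability is at most
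\[
\big((1+2\eta)e^{-2\eta}\big)^N=\exp\Big(-N\int_0^{2\eta}\frac{z\,dz}{1+z}\Big)\le e^{-2N\eta^2/3}\le\delta.\qedhere
\]
\end{proof}

\begin{proposition}[Finite-sample guarantee]
\label{prop:main}
Let $X\subseteq\mathcal X$ be ordered. With probability at least $1-\delta$, every feasible $x\in X$ satisfies
\[
\CVaR[f(x,\xi)]\le M\sqrt{\frac{2\log(1/\delta)}{N}}.
\]
In particular, this covers any one fixed decision, and it covers the optimizer $\xh$ when $\mathcal X$ is ordered.
\end{proposition}
\begin{proof}
Work on the event \eqref{eq:dkw}. For $x\in X$, each nonempty set $\{f(x,\cdot)\le u\}$ has the form $\{s\in I\}$ with $I$ as in \eqref{eq:dkw}. Since $[y+t]_+=\int_{-t}^\infty\ind\{y>u\}\,du$,
\begin{equation}
\label{eq:uniform}
\Delta(x,t)=\int_{-t}^\infty\Big(\pemp[f(x,\xi)\le u]-P_0[f(x,\xi)\le u]\Big)du\le M\eta
\qquad(x\in X,\ t\in\mathbb R),
\end{equation}
because the integrand is at most $\eta$ and vanishes for $|u|>M/2$. Apply \eqref{eq:gap}.
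\end{proof}

To pass to chance constraints, note that for any random variable $Y$ and distribution $Q$,
\begin{equation}
\label{eq:markov}
\mathbb E_Q[Y+t]_+\le\alpha(t+r)\quad\Longrightarrow\quad Q[Y>r]\le\alpha.
\end{equation}
This is Markov's inequality if $t+r>0$. Otherwise $t+r=0$, and $Y\le r$ almost surely.

\begin{corollary}
Let $X$ be ordered. With probability at least $1-\delta$, every feasible $x\in X$ satisfies
\[
P_0[f(x,\xi)\le M\eta/\alpha]\ge1-\alpha
\qquad\text{and}\qquad
P_0[f(x,\xi)\le0]\ge1-\alpha-\eta.
\]
\end{corollary}
\begin{proof}
On the event \eqref{eq:dkw}, Lemma~\ref{lem:average} and \eqref{eq:uniform} give the hypothesis of \eqref{eq:markov} for $Q=P_0$ and $r=M\eta/\alpha$. For the second bound, use \eqref{eq:markov} with $Q=\pemp$ and $r=0$, followed by \eqref{eq:dkw}.
\end{proof}

Requiring all of $\mathcal X$ to be ordered is restrictive. The usual covering argument removes the requirement at a price.

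\begin{corollary}
\label{cor:cover}
Let $X_1,\dots,X_J$ be ordered and $\tau\ge0$. Suppose that each $x\in\mathcal X$ has some $x'\in\bigcup_jX_j$ with $\|f(x,\cdot)-f(x',\cdot)\|_\infty\le\tau$. With probability at least $1-\delta$, every feasible $x$ satisfies
\[
\CVaR[f(x,\xi)]\le M\sqrt{\frac{2\log(J/\delta)}{N}}+2\tau.
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:uniform} to each $X_j$ at level $\delta/J$. Then use $\Delta(x,t)\le\Delta(x',t)+2\tau$ and \eqref{eq:gap}.
\end{proof}

\begin{remark}
If $\mathcal X$ lies in a ball of radius $D$ and $f$ is $L$-Lipschitz in $x$, then $J\le(1+2LD/\tau)^n$ singletons suffice. Taking $\tau=M/\sqrt N$ gives the rate $\mathcal O(\sqrt{n\log N/N})$ for the optimizer, independently of the dimension $m$ of $\xi$.
\end{remark}

For the normalized CVaR, the bounds above acquire a factor $1/\alpha$. The following supplement shows that the radius condition, unused so far, absorbs this factor unless $\alpha$ is very small. Here alone we cite the sharp DKW inequality \cite{massart}, in the form given by \cite[Corollary~2]{reeve}: for every $\kappa>0$, \eqref{eq:dkw} with $\kappa$ in place of $\eta$ fails with probability at most $e^{-2N\kappa^2}$.

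\begin{proposition}[Effect of the radius]
\label{prop:fast}
Let $X$ be ordered, $\sup_\xi k(\xi,\xi)\le C$, and let \eqref{eq:radius} hold. With probability at least $1-\delta$, every feasible $x\in X$ satisfies
\[
\CVaR[f(x,\xi)]\le\frac{M\log(3/\delta)}{N}.
\]
If $\alpha\ge\log(3/\delta)/(N\eta)$, then on the same event these $x$ satisfy both inequalities in \eqref{eq:claim}, even for the normalized CVaR.
\end{proposition}
\begin{proof}
Put $\kappa=(N^{-1/2}+\eta)/2$. Then \eqref{eq:dkw} holds with $\kappa$ in place of $\eta$ except with probability at most $e^{-1/2}\delta<2\delta/3$. With $S_i$ and $F$ as in Lemma~\ref{lem:dkw}, put $p=1-F(\max_iS_i)$ and $\theta=\log(3/\delta)/N$. The event $p>\theta$ requires $F(S_i)<1-\theta$ for all $i$, so it has probability at most $[1-\theta]_+^N\le\delta/3$. Exclude both events.

Let $(x,t,g_0,g)$ satisfy \eqref{eq:program} with $x\in X$. Write $h=[f(x,\cdot)+t]_+$ and $G=g_0+g$, and let $a$ and $b$ be the minimum and maximum of $G$ on the sample. The reproducing property gives $b-a\le2\sqrt C\hnorm g$, so $\kappa(b-a)\le\varepsilon\hnorm g$. By \eqref{eq:major} and the ordering, $h\le b$ on $\{s\le\max_iS_i\}$. Also $h\le h(\xi_1)+M\le b+M$ everywhere, and $P_0[h>u]\le\pemp[h>u]+\kappa\le\pemp[G>u]+\kappa$. Therefore
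\[
\Etrue h\le a+\int_a^bP_0[h>u]\,du+Mp\le\Ehat G+\kappa(b-a)+M\theta\le t\alpha+M\theta,
\]
where the last step is \eqref{eq:budget}. This proves the first assertion. If $\theta\le\alpha\eta$, the second follows on dividing by $\alpha$, and from \eqref{eq:markov} with $r=M\eta$.
\end{proof}

\section{Counterexamples}
\label{sec:examples}
Our examples have $0\le f\le1$, so we take $M=2$. They work for every kernel and every $\varepsilon>0$, because the program can then be solved by hand.

\begin{lemma}
\label{lem:zero}
Let $f\ge0$ and $\varepsilon>0$. Then \eqref{eq:program} holds if and only if $t=g_0=0$, $g=0$ and $f(x,\xi_i)=0$ for all $i$.
\end{lemma}
\begin{proof}
Sufficiency is immediate. Conversely, Lemma~\ref{lem:average} gives $t\ge0$. Averaging \eqref{eq:major} and using \eqref{eq:budget} then yields $(1-\alpha)t+\Ehat f(x,\xi)+\varepsilon\hnorm g\le0$. All three terms are nonnegative, so they vanish, and \eqref{eq:program} reduces to $0\le g_0\le0$.
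\end{proof}

The majorant is thus identically zero. With a Gaussian kernel and any radius obeying \eqref{eq:radius}, every hypothesis of the Claim holds.

\subsection{Failure for general decision sets}
\begin{proposition}
\label{prop:false}
Let $\alpha\le1/6$ and $N>32\log(1/\delta)/\alpha^2$. Consider either of the following programs.
\begin{enumerate}
\item[(a)] $\mathcal X=[0,1]^{2N}$, $c=(-1,\dots,-1)^T$, $f(x,\xi)=\xi^Tx$, and $P_0$ is uniform on the set $\Xi=\{e_1,\dots,e_{2N}\}$ of standard basis vectors.
\item[(b)] $\mathcal X=[1,\infty)$, $c=1$, $f(x,\xi)=[-\cos(2\pi x\xi)]_+$, and $P_0$ is uniform on $\Xi=[0,1]$.
\end{enumerate}
For every sample, the solution $\xh$ exists, is unique, and violates both inequalities in \eqref{eq:claim}, under either normalization of the CVaR.
\end{proposition}
\begin{proof}
We first show that $P_0[f(\xh,\xi)\ge1/2]>1/6$.

(a) By Lemma~\ref{lem:zero}, $\xh_j=0$ if $e_j$ occurs in the sample and $\xh_j=1$ otherwise. At least $N$ basis vectors do not occur, so $P_0[f(\xh,\xi)=1]\ge1/2$.

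(b) Cut $[0,1)^N$ into $4^N$ cubes of side $1/4$. Two of the points $j(\xi_1,\dots,\xi_N)\bmod1$, for $j=0,\dots,4^N$, share a cube. The difference of their indices is an integer $x\ge1$ for which every $x\xi_i$ is within $1/4$ of an integer. This $x$ is feasible. By Lemma~\ref{lem:zero} the set of feasible $x$ is closed, so it has a least element $\xh$. Now $f(\xh,\xi)\ge1/2$ exactly when $\xh\xi\bmod1\in[1/3,2/3]$, which has probability at least $\lfloor\xh\rfloor/(3\xh)>1/6$.

In both cases $\Etrue[f(\xh,\xi)+t]_+\ge\alpha[1/2+t]_+\ge\alpha/2+t\alpha$ for all $t$. By the choice of $N$,
\[
\CVaR[f(\xh,\xi)]\ge\alpha/2>2\eta=M\eta,
\]
and the normalized CVaR is larger still. Since $M\eta<1/2$, also $P_0[f(\xh,\xi)\le M\eta]<5/6\le1-\alpha$.
\end{proof}

One may take $\alpha=0.1$, $\delta=0.05$ and $N=10^4$. The step of the original proof that fails is \cite[(20)]{nemmour}: the residual is $f(\xh,\cdot)$, with empirical mean $0$ and population mean above $1/12$. Example (a) rules out any dimension-independent bound that tends to zero, even for bilinear constraints. Example (b) does not vary with $N$ and has $n=m=1$, so allowing dependence on the dimensions alone does not repair the Claim.

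\subsection{Small risk levels}
Let $\delta<1/2$, $\mathcal X=[0,1]$, $c=-1$ and $f(x,\xi)=x\xi$, where $\xi\in\{0,1\}$ has mean $q=1/(2N)$. This decision set is ordered. With probability $(1-q)^N\ge1/2$ all samples vanish, and then $\xh=1$. The infimum in \eqref{eq:cvar} is attained at $t=-1$ or $t=0$, so
\[
\CVaR[f(\xh,\xi)]=\min\{\alpha,1/(2N)\}.
\]
The rate $1/N$ in Proposition~\ref{prop:fast} is therefore optimal. If $\eta<1/2$ and $\alpha<1/(4N\eta)$, the normalized CVaR exceeds $M\eta$. Hence, for that normalization, the condition on $\alpha$ in Proposition~\ref{prop:fast} is necessary up to a factor depending only on $\delta$.

\section{Further Related Work}
Guarantees for exact MMD distributionally robust optimization are given in \cite{staib,zeng,dellaporta}. The exact dual requires majorization on all of $\Xi$. Zhu et al.~\cite[Example~3.6]{zhu} already showed that majorization at the samples alone need not protect against every distribution in the ambiguity set. This is the closest precedent we know for Section~\ref{sec:examples}, where the failure occurs under $P_0$ itself. Dellaporta et al.~\cite{dellaporta} also caution that finitely many constraints do not certify feasibility, and Li et al.~\cite{li} recover feasibility in a related model by tightening the constraints with moduli of continuity.

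Lemma~\ref{lem:average} places the feasible set inside that of the sample average approximation, for which Wang and Ahmed~\cite{wang} give feasibility bounds by large deviations and covering. Concentration of the empirical CVaR was studied by Brown~\cite{brown}. Integrating a DKW band, as in \eqref{eq:uniform}, is the method of Thomas and Learned-Miller~\cite{thomas}. Proposition~\ref{prop:fast} combines it with Wilks's tolerance limit \cite{wilks} and the dual form of the standard bound of the MMD by total variation (see \cite[Proposition~2]{dellaporta}). Our counterexamples adapt two familiar obstructions to uniform convergence: unobserved coordinates \cite{shalev}, and the infinite VC dimension of sinusoids \cite{vapnik}, here through Dirichlet's pigeonhole argument.

\section{Conclusion}
The guarantee of \cite{nemmour} fails for optimizers under boundedness assumptions alone. Its pointwise form follows from an average and Hoeffding's inequality, and the stated bound extends to optimizers over ordered decision sets without any use of the kernel. For general decision sets, some control of the family $\{f(x,\cdot)\}$ is needed, however large the radius.

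\begin{thebibliography}{99}
\small
\bibitem{brown} D.~B. Brown. Large deviations bounds for estimating conditional value-at-risk. \emph{Operations Research Letters} 35(6), 2007.
\bibitem{dellaporta} C.~Dellaporta, A.~Barp and F.-X. Briol. MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58(301), 1963.
\bibitem{li} X.~Li, H.~Xu, X.~Huang and C.~Shang. Robust out-of-distribution stochastic optimization. arXiv:2604.20147, 2026.
\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18(3), 1990.
\bibitem{nemmour} Y.~Nemmour, H.~Kremer, B.~Sch\"olkopf and J.-J. Zhu. Maximum mean discrepancy distributionally robust nonlinear chance-constrained optimization with finite-sample guarantee. arXiv:2204.11564, 2022.
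\bibitem{reeve} H.~W.~J. Reeve. A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651, 2024.
\bibitem{shalev} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research} 11, 2010.
\bibitem{staib} M.~Staib and S.~Jegelka. Distributionally robust optimization and generalization in kernel methods. \emph{NeurIPS}, 2019.
\bibitem{thomas} P.~S. Thomas and E.~Learned-Miller. Concentration inequalities for conditional value at risk. \emph{ICML}, 2019.
\bibitem{vapnik} V.~N. Vapnik. \emph{The Nature of Statistical Learning Theory}. Springer, 1995.
\bibitem{wang} W.~Wang and S.~Ahmed. Sample average approximation of expected value constrained stochastic programs. \emph{Operations Research Letters} 36(5), 2008.
\bibitem{wilks} S.~S. Wilks. Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics} 12(1), 1941.
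\bibitem{zeng} Y.~Zeng and H.~Lam. Generalization bounds with minimal dependency on hypothesis class via distributionally robust optimization. \emph{NeurIPS}, 2022.
\bibitem{zhu} J.-J. Zhu, W.~Jitkrittum, M.~Diehl and B.~Sch\"olkopf. Kernel distributionally robust optimization. \emph{AISTATS}, 2021. arXiv:2006.06981.
\end{thebibliography}

\end{document}
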